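# Exact acceleration and step size thresholds for the extended golden ratio primal-dual algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended golden ratio primal-dual algorithm (E-GRPDA) of Zhou, Chang and Yang minimizes a convex sum $h(x)+g(x)+f(Kx)$ in which $\nabla h$ is $L$-Lipschitz. We determine when its accelerated version has the ergodic rate $O(1/N^2)$ in function value residual and feasibility violation. Suppose that a saddle point exists, the convex combination parameter satisfies $1<\psi<3$, and $g+h$ is $\gamma$-strongly convex near a solution. Let the inverse primal step and the dual step have increments $r+O(1/n)$ and $s+O(1/n)$, where $r,s>0$ and $s\|K\|^2/r<4\psi/(1+\psi)$. This last constant cannot be increased. Put $\kappa=(\psi-1)\gamma/(\psi r)$. Then the rate $O(1/N^2)$ is guaranteed if and only if $\kappa\ge1$. For $\kappa<1$, the exact worst-case order of the residual is $N^{-2\kappa}$. For $\kappa>1$, a tapered average of the same iterates has rate $o(1/N^2)$ in both measures. Under the usual constraint qualification, the feasibility violation of that average is $O(1/N^2)$ for every $\kappa>0$. The same analysis settles constant steps $\tau,\sigma$ without strong convexity: for $1<\psi<3$ and $K\neq0$, the ergodic rate $O(1/N)$ is guaranteed if and only if $\tau(\sigma\|K\|^2+2L)\le4\psi/(1+\psi)$.

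**Key words:** *structured convex optimization, primal-dual algorithm, golden ratio, acceleration, sharp step size condition*

**Mathematics Subject Classification:** *90C25, 65K10, 49M29*

## 1 Introduction

Let $g:\mathbb R^q\to(-\infty,+\infty]$ and $f:\mathbb R^p\to(-\infty,+\infty]$ be closed proper convex functions. Let $h:\mathbb R^q\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $K:\mathbb R^q\to\mathbb R^p$ be linear. We study the minimization of $h(x)+g(x)+f(Kx)$ in the constrained form

$$\Phi^*=\min_{x,w}\{\Phi(x,w):=h(x)+g(x)+f(w)\mid Kx-w=0\}.\tag{1.1}$$

A pair $(x,w)$ is assessed by its function value residual $|\Phi(x,w)-\Phi^*|$ and its feasibility violation $\|Kx-w\|$. The following assumption is in force throughout.

**Assumption 1.1.** Problem (1.1) has a saddle point, that is, a triple $(\bar x,\bar w,\bar y)$ with
$$-K^\top\bar y-\nabla h(\bar x)\in\partial g(\bar x),\qquad \bar y\in\partial f(\bar w),\qquad K\bar x=\bar w.$$

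For one statement we also use the constraint qualification that is a standing hypothesis in [16]:

$$K(\operatorname{ri}\operatorname{dom}g)\cap\operatorname{ri}\operatorname{dom}f\ne\emptyset.\tag{1.2}$$

Zhou, Chang and Yang [16] proved that E-GRPDA reduces both measures at the ergodic rate $O(1/N)$. They also proved that linearly growing dual steps give $O(1/N^2)$ when $g$ is strongly convex, provided a growth parameter $\rho$ is small enough.

Our main result, Theorem 4.2, sharpens the second statement. It gives a rate for every $\rho>0$, and it locates the exact value of $\rho$ beyond which $O(1/N^2)$ fails. Below that value, a change of averaging weights improves the rate to $o(1/N^2)$. Under (1.2), the same weights keep the feasibility violation at $O(1/N^2)$ for all $\rho$. Strong convexity is needed only for the sum $g+h$, and only near the solution.

### 1.1 Related algorithms

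Write $\phi=(1+\sqrt5)/2$. Using the convex combination step of Malitsky [9], Chang and Yang [4] introduced the golden ratio primal-dual algorithm for $h=0$, with $1<\psi\le\phi$ and $\tau\sigma\|K\|^2<\psi$. In [5] they relaxed this to

$$\tau\sigma\|K\|^2<\frac{\psi(2+2\psi-\psi^2)}{1+\psi},\qquad 1<\psi<1+\sqrt3.\tag{1.3}$$

With the smooth term, [16, Theorem 3.6] requires $\psi\le\phi$ and $\tau(\sigma\|K\|^2/(1-\mu)+2L)\le\psi$ for some $\mu\in(0,1)$.

Soe, Tam and Vetrivel [12] gave adaptive step size rules for E-GRPDA, one of which allows $\psi<1+\sqrt3$. In [13] they reached the parameter range $(1,3)$ for the golden ratio algorithm for variational inequalities. Larger steps for a different convex combination scheme appear in [6].

The closest recent work on acceleration is that of Soe and Vetrivel [14]. They obtain ergodic $O(1/N^2)$ rates and convergence of the iterates when $g$ or $h$ is strongly convex. Their adaptive steps allow a locally Lipschitz gradient, which we do not treat. We consider prescribed steps and ask for the exact range in which acceleration occurs.

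Several of our tools have precedents. Enlarged step size regions for the Chambolle–Pock method are obtained in [1, 8, 15]. From that literature we take the use of Lyapunov functions containing function values, and of linear examples that lose stability at the eigenvalue $-1$. Combining subgradient inequalities at consecutive iterates is the multiplier technique described in [7]. Using the full strong monotonicity modulus in an accelerated primal-dual method goes back to the distance estimate in [2]. Tapering the weights of an average is a classical device.

### 1.2 Notation and preliminaries

A star on a function denotes its conjugate, and $\iota_{\{0\}}$ is the indicator function of the origin. The letter $C$ denotes a constant that may change from line to line. Such constants, and those in $O(\cdot)$, may depend on the problem, the starting point and the step size sequence, but not on the iteration index.

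Given a saddle point, define

$$\begin{aligned}
g_0(x)&=g(\bar x+x)-g(\bar x)+\langle K^\top\bar y+\nabla h(\bar x),x\rangle,\\
h_0(x)&=h(\bar x+x)-h(\bar x)-\langle\nabla h(\bar x),x\rangle,\\
f_0(w)&=f(\bar w+w)-f(\bar w)-\langle\bar y,w\rangle .
\end{aligned}$$

These functions and their conjugates are nonnegative and vanish at the origin. With $P(x,w)=g_0(x)+h_0(x)+f_0(w)$ we have

$$|\Phi(\bar x+x,\bar w+w)-\Phi^*|\le P(x,w)+\|\bar y\|\,\|Kx-w\|.\tag{1.4}$$

We use the standard fact that $h_0^*$ is $1/L$-strongly convex. If $L=0$, then $h_0=0$, and every term below that contains $1/L$ is to be omitted.

### 1.3 Organization

Section 2 describes the iteration and two ways of averaging it. Section 3 proves an energy inequality for variable steps and applies it to constant steps. Section 4 contains the main theorem. Section 5 shows by examples that the thresholds are exact, and Section 6 concludes.

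## 2 E-GRPDA and its averages

Choose $x_0=z_0\in\mathbb R^q$, $y_0\in\mathbb R^p$ and positive steps $\tau_n,\sigma_n$. For $n\ge1$, E-GRPDA computes

$$\begin{cases}
z_n=\frac{\psi-1}{\psi}x_{n-1}+\frac1\psi z_{n-1},\\
x_n=\operatorname{Prox}_{\tau_ng}\big(z_n-\tau_nK^\top y_{n-1}-\tau_n\nabla h(x_{n-1})\big),\\
w_n=\operatorname{Prox}_{f/\sigma_n}(y_{n-1}/\sigma_n+Kx_n),\\
y_n=y_{n-1}+\sigma_n(Kx_n-w_n).
\end{cases}\tag{2.1}$$

The shifted sequence $(z_n-\bar x,x_n-\bar x,w_n-\bar w,y_n-\bar y)$ satisfies (2.1) with $g_0,h_0,f_0$ in place of $g,h,f$. We call these *centered coordinates*. The lemmas and proofs in Sections 2–4 use them, with the subscript $0$ dropped from the functions. The theorems are stated in the original coordinates.

Put $\Sigma_N=\sum_{n=1}^N\sigma_n$ and $\Gamma_N=\sum_{n=1}^Nn(N+1-n)\sigma_n$. The *standard average* and the *tapered average* are

$$(\tilde x_N,\tilde w_N)=\frac1{\Sigma_N}\sum_{n=1}^N\sigma_n(x_n,w_n),\qquad
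(\hat x_N,\hat w_N)=\frac1{\Gamma_N}\sum_{n=1}^Nn(N+1-n)\sigma_n(x_n,w_n).$$

The first is the average used in [16]. The second can be formed from running sums with weights $n\sigma_n$ and $n^2\sigma_n$, so $N$ need not be known in advance. We write $\tilde R_N,\hat R_N$ for their function value residuals and $\tilde F_N,\hat F_N$ for their feasibility violations.

The last line of (2.1) and summation by parts give

$$K\tilde x_N-\tilde w_N=\frac{y_N-y_0}{\Sigma_N},\qquad
K\hat x_N-\hat w_N=\frac1{\Gamma_N}\sum_{n=0}^N(2n-N)y_n.\tag{2.2}$$

In particular, if $y_N$ converges to a point other than $y_0$, then $\tilde F_N$ has exact order $1/\Sigma_N$. The tapered average does not have this limitation.

**Lemma 2.1.** *Suppose that $\sigma_n$ is constant or that $\sigma_n/n$ has a positive limit.*

(i) *If $\sum_n\sigma_nP(x_n,w_n)<\infty$ and $y_n$ converges, then $\hat R_N+\hat F_N=o(1/\Sigma_N)$.*

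(ii) *If $\|\sum_{n=0}^my_n\|=O(m)$, then $\hat F_N=O(1/\Sigma_N)$.*

*Proof.* In both cases $\Gamma_N\ge N^2\Sigma_N/C$.

(i) The coefficients $2n-N$ in (2.2) sum to zero and are at most $N$ in absolute value. Subtracting $\lim y_n$ from each $y_n$ shows that the sum there is $o(N^2)$. By Jensen's inequality and dominated convergence,
$$P(\hat x_N,\hat w_N)\le\frac C{\Sigma_N}\sum_{n=1}^N\frac nN\,\sigma_nP(x_n,w_n)=o(1/\Sigma_N).$$
Now use (1.4).

(ii) A second summation by parts shows that the sum in (2.2) is $O(N^2)$. □

## 3 Analysis of E-GRPDA

From now on $1<\psi<3$. Set
$$c=\frac1{\psi-1}>\frac12,\qquad \theta=1+c=\frac\psi{\psi-1},\qquad b=c+\frac12 .$$
Fix $\lambda\in(0,1]$. Since $2\theta/b=4\psi/(1+\psi)$, the following two forms of the step size condition are equivalent:

$$\tau(\sigma\|K\|^2+2L)\le\lambda^2\frac{4\psi}{1+\psi}
\quad\Longleftrightarrow\quad
\frac{b\sigma\|K\|^2}{4\lambda}+\frac{bL}{2\lambda}\le\frac{\lambda\theta}{2\tau}.\tag{3.1}$$

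Write $u_n=\nabla h(x_n)$ and $v_n=K^\top y_n+u_n$. For $n\ge1$ put
$$d_n=z_n-x_n,\qquad\eta_n=y_n-y_{n-1},\qquad\xi_n=u_n-u_{n-1},\qquad\delta_n=v_n-v_{n-1}=K^\top\eta_n+\xi_n.$$
The optimality conditions in (2.1) read

$$a_n:=d_n/\tau_n-v_{n-1}\in\partial g(x_n),\qquad y_n\in\partial f(w_n),\qquad Kx_n=w_n+\eta_n/\sigma_n.\tag{3.2}$$

Let $J_n=h^*(u_n)+f^*(y_n)$. By the Fenchel equality,

$$S_n:=\langle a_n+u_n,x_n\rangle+\langle y_n,w_n\rangle=P(x_n,w_n)+g^*(a_n)+J_n.\tag{3.3}$$

All terms on the right are nonnegative. As $c>1/2$, it follows that
$$B_n:=c\,g^*(a_n)+(c-1)J_n+\tfrac12S_n\quad\text{satisfies}\quad0\le B_n\le bS_n.$$

We use the energy and the dissipation

$$\begin{aligned}
V_n(\tau,\sigma)={}&\frac\theta{2\tau}\|x_n\|^2+\frac1{2\sigma}\|y_n\|^2-c\langle\delta_n,x_n\rangle\\
&+\frac{c-1/4}{\sigma}\|\eta_n\|^2+\frac c{2L}\|\xi_n\|^2+\frac{1-\lambda}{4\tau}\|d_n\|^2+B_n,\\[2pt]
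Q_n(\tau,\sigma)={}&\frac{\|d_n\|^2}\tau+\frac{\|\eta_n\|^2}\sigma+\frac{\|\xi_n\|^2}L .
\end{aligned}$$

In the next two lemmas, $\varepsilon\in[0,1/4]$ is a sufficiently small constant depending only on $\psi$ and $\lambda$. It is positive if $\lambda<1$ and zero if $\lambda=1$.

**Lemma 3.1.** *If $(\tau,\sigma)$ satisfies (3.1), then for all $n\ge1$,*
$$V_n(\tau,\sigma)\ge\frac1{2\sigma}\|y_n\|^2+\varepsilon\Big(\frac{\|x_n\|^2}\tau+Q_n(\tau,\sigma)\Big).$$

*Proof.* Young's inequality gives
$$c|\langle\delta_n,x_n\rangle|\le\Big(\frac{b\sigma\|K\|^2}{4\lambda}+\frac{cL}{2\lambda}\Big)\|x_n\|^2+\frac{\lambda c^2}{b\sigma}\|\eta_n\|^2+\frac{\lambda c}{2L}\|\xi_n\|^2 .$$
The first coefficient is at most $\lambda\theta/(2\tau)$ by (3.1). Also $c^2/b\le c-1/4$, because $c\ge1/2$. Substitute this into $V_n$ and use $B_n\ge0$. □

**Lemma 3.2.** *Let $n\ge1$ and suppose that $(\tau,\sigma)=(\tau_{n+1},\sigma_{n+1})$ satisfies (3.1). With every $V$ and $Q$ evaluated at this pair,*

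$$V_{n+1}-V_n+\tfrac12(S_n+S_{n+1})+\varepsilon(Q_n+Q_{n+1})\le\frac{\|\xi_{n+1}\|^2}{4L}+E_n,\tag{3.4}$$

*where*
$$E_n=c\Big(\frac1{\tau_{n+1}}-\frac1{\tau_n}\Big)\langle d_n,x_{n+1}\rangle+\frac12\Big(\frac1{\sigma_n}-\frac1{\sigma_{n+1}}\Big)\langle\eta_n,\eta_{n+1}\rangle .$$

*Proof.* Put $\Delta=x_{n+1}-x_n$, and write $[A]=A_{n+1}-A_n$ for any sequence $A$. Since $z_{n+1}=x_n+d_n/\psi$, we have

$$d_{n+1}=d_n/\psi-\Delta.\tag{3.5}$$

Multiplying by $\theta/\tau$ and using (3.2), we obtain

$$\frac\theta\tau\Delta+(a_{n+1}+v_{n+1})+c(a_{n+1}-a_n)+(c\delta_n-\delta_{n+1})=c\Big(\frac1\tau-\frac1{\tau_n}\Big)d_n.\tag{3.6}$$

Take the inner product with $x_{n+1}$. The four terms on the left give

$$\begin{aligned}
\frac\theta\tau\langle\Delta,x_{n+1}\rangle&=\frac\theta{2\tau}\big([\|x\|^2]+\|\Delta\|^2\big),\\
\langle a_{n+1}+v_{n+1},x_{n+1}\rangle&=S_{n+1}+\frac1{2\sigma}\big([\|y\|^2]+\|\eta_{n+1}\|^2\big),\\
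c\langle a_{n+1}-a_n,x_{n+1}\rangle&\ge c[g^*(a)],\\
\langle c\delta_n-\delta_{n+1},x_{n+1}\rangle&=-c[\langle\delta,x\rangle]+\langle c\delta_n-\tfrac12\delta_{n+1},\Delta\rangle\\
&\qquad+(c-\tfrac12)\langle\delta_{n+1},x_{n+1}\rangle-\tfrac12\langle\delta_{n+1},x_n\rangle .
\end{aligned}$$

For the last two inner products we use $x_j\in\partial h^*(u_j)$ and $w_j\in\partial f^*(y_j)$, first at $j=n+1$ and then at $j=n$:

$$\begin{aligned}
\langle\delta_{n+1},x_{n+1}\rangle&\ge[J]+\frac{\|\xi_{n+1}\|^2}{2L}+\frac{\|\eta_{n+1}\|^2}\sigma,\\
\langle\delta_{n+1},x_n\rangle&\le[J]-\frac{\|\xi_{n+1}\|^2}{2L}+\frac{\langle\eta_n,\eta_{n+1}\rangle}{\sigma_n}.
\end{aligned}$$

Collecting terms and writing $S_{n+1}=\frac12[S]+\frac12(S_n+S_{n+1})$, we get

$$\begin{aligned}
&\Big[\frac\theta{2\tau}\|x\|^2+\frac1{2\sigma}\|y\|^2-c\langle\delta,x\rangle+B\Big]+\tfrac12(S_n+S_{n+1})+\frac\theta{2\tau}\|\Delta\|^2+\frac c{2L}\|\xi_{n+1}\|^2\\
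&\qquad+\langle c\delta_n-\tfrac12\delta_{n+1},\Delta\rangle+\frac1\sigma\Big(c\|\eta_{n+1}\|^2-\tfrac12\langle\eta_n,\eta_{n+1}\rangle\Big)\le E_n .
\end{aligned}\tag{3.7}$$

Let $\omega=c\eta_n-\frac12\eta_{n+1}$. Young's inequality gives

$$\begin{aligned}
|\langle\omega,K\Delta\rangle|&\le\frac{b\sigma\|K\|^2}{4\lambda}\|\Delta\|^2+\frac\lambda{b\sigma}\|\omega\|^2,\\
|\langle c\xi_n-\tfrac12\xi_{n+1},\Delta\rangle|&\le\frac{bL}{2\lambda}\|\Delta\|^2+\frac{\lambda c}{2L}\|\xi_n\|^2+\frac1{4L}\|\xi_{n+1}\|^2 .
\end{aligned}$$

Expanding the squares verifies the identity
$$c\|\eta_{n+1}\|^2-\tfrac12\langle\eta_n,\eta_{n+1}\rangle=(c-\tfrac14)[\|\eta\|^2]+\frac1b\|\omega\|^2+\frac{2c-1}{8b}\|\eta_n+\eta_{n+1}\|^2 .$$

Finally, $1/\psi+1/\theta=1$, so (3.5) and convexity of the squared norm give
$$[\|d\|^2]+\frac1\theta\|d_n\|^2\le\theta\|\Delta\|^2 .$$

Insert the two Young bounds and the identity into (3.7), use (3.1), and add $(1-\lambda)/(4\tau)$ times the last inequality. The result is
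$$[V]+\tfrac12(S_n+S_{n+1})+T_n\le\frac{\|\xi_{n+1}\|^2}{4L}+E_n,$$
where
$$T_n=(1-\lambda)\Big(\frac{\theta\|\Delta\|^2}{4\tau}+\frac{\|d_n\|^2}{4\theta\tau}+\frac{\|\omega\|^2}{b\sigma}+\frac{c\|\xi_n\|^2}{2L}\Big)+\frac{2c-1}{8b\sigma}\|\eta_n+\eta_{n+1}\|^2\ge0.$$

This proves (3.4) for $\lambda=1$. For $\lambda<1$, the map $(\eta_n,\eta_{n+1})\mapsto(\omega,\eta_n+\eta_{n+1})$ is invertible. Moreover $\|d_{n+1}\|\le\|d_n\|+\|\Delta\|$, and $\|\xi_{n+1}\|^2/L\le L\|\Delta\|^2\le2\|\Delta\|^2/\tau$. Hence $T_n\ge\varepsilon(Q_n+Q_{n+1})$ for some $\varepsilon>0$ depending only on $\psi$ and $\lambda$. □

For constant steps $E_n=0$, and the two lemmas give the following result.

**Theorem 3.3.** *Let Assumption 1.1 hold and let $1<\psi<3$. Run (2.1) with constant steps such that*

$$\tau(\sigma\|K\|^2+2L)\le\frac{4\psi}{1+\psi}.\tag{3.8}$$

*Then $\tilde R_N+\tilde F_N=O(1/N)$. If (3.8) is strict, then $(x_n,w_n,y_n)$ converges to a saddle point and $\hat R_N+\hat F_N=o(1/N)$.*

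*Proof.* Put $S_n'=S_n-\|u_n\|^2/L$. We have $h^*(u_n)\ge\|u_n\|^2/(2L)$ and $h(x_n-u_n/L)\le h(x_n)-\|u_n\|^2/(2L)$. So (3.3) gives

$$S_n'\ge g(x_n)+h(x_n-u_n/L)+f(w_n)\ge0.\tag{3.9}$$

Take $\lambda=1$. By the parallelogram law, (3.4) becomes
$$V_{n+1}+\tfrac12(S_n'+S_{n+1}')+\frac1{4L}\|u_n+u_{n+1}\|^2\le V_n .$$
By Lemma 3.1, $y_n$ is bounded, and both $\sum S_n'$ and $\sum\|u_n+u_{n+1}\|^2$ are finite. Thus $\tilde F_N=O(1/N)$ by (2.2).

Let $\tilde u_N$ be the mean of $u_1,\dots,u_N$. Group consecutive terms in pairs, leaving $u_1$ alone if $N$ is odd. The Cauchy–Schwarz inequality then gives $\|\tilde u_N\|^2=O(1/N)$.

Since $h\ge0$, we have $\|\nabla h\|^2\le2Lh$, and hence $h(x+x')\le2h(x)+L\|x'\|^2$. Apply this with $x=\tilde x_N-\tilde u_N/L$ and $x'=\tilde u_N/L$. Jensen's inequality and (3.9) yield
$$P(\tilde x_N,\tilde w_N)\le\frac2N\sum_{n=1}^NS_n'+\frac{\|\tilde u_N\|^2}L=O(1/N).$$
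Together with (1.4), this proves the first assertion.

If (3.8) is strict, choose $\lambda<1$ satisfying (3.1). The term $\|\xi_{n+1}\|^2/(4L)$ is at most $\frac12(S_n+S_{n+1})$ by (3.9), and it is also at most $\frac14Q_{n+1}$. Combine these two bounds with weights $1-4\varepsilon$ and $4\varepsilon$. Then (3.4) gives
$$V_{n+1}+2\varepsilon S_n+\varepsilon Q_n\le V_n .$$
So the iterates are bounded, $V_n$ converges, and $\sum(S_n+Q_n)<\infty$.

By (3.2) and closedness of the subdifferentials, every cluster point is a saddle point. Also
$$V_n-\frac\theta{2\tau}\|x_n\|^2-\frac1{2\sigma}\|y_n\|^2\to0.$$
Centering the coordinates at a cluster point therefore shows that the whole sequence converges. Lemma 2.1(i) and (3.3) finish the proof. □

For $\psi\le\phi$, the right side of (3.8) is more than $1.5$ times the bound $\psi$ of [16]. It is more than $4/3$ times the bound in (1.3). Proposition 5.2 shows that it cannot be increased.

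## 4 Analysis of the accelerated E-GRPDA

**Assumption 4.1.** For some $\gamma>0$, the function $g+h-\frac\gamma2\|\cdot\|^2$ is convex on a closed ball $\mathcal B$ of positive radius centered at a primal solution $\bar x$.

We consider step sizes such that, for some $r,s>0$,

$$\frac1{\tau_{n+1}}-\frac1{\tau_n}=r+O(1/n),\qquad\sigma_{n+1}-\sigma_n=s+O(1/n),\tag{4.1}$$

and

$$\frac{s\|K\|^2}r<\frac{4\psi}{1+\psi}.\tag{4.2}$$

Neither condition involves $L$, although the constants in our rates do. With $\beta_n=\sigma_n/\tau_n$, condition (4.1) gives

$$\begin{gathered}
1/\tau_n=rn+O(\log n),\qquad\sigma_n=sn+O(\log n),\\
\beta_n=rsn^2+O(n\log n),\qquad\beta_{n+1}-\beta_n=2rsn+O(\log n).
\end{gathered}\tag{4.3}$$

Since $\tau_n\to0$ and $\tau_n\sigma_n\to s/r$, we can fix $\lambda<1$ such that $(\tau_n,\sigma_n)$ satisfies (3.1) for all large $n$. Define
$$W_n=\sigma_nV_n(\tau_n,\sigma_n),\qquad D_n=\sigma_nQ_n(\tau_n,\sigma_n)=\beta_n\|d_n\|^2+\|\eta_n\|^2+\frac{\sigma_n}L\|\xi_n\|^2 .$$
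By Lemma 3.1, for large $n$,

$$n^2\|x_n\|^2+\|y_n\|^2+D_n\le CW_n.\tag{4.4}$$

The next lemma bounds the growth of $W_n$. The steps change by a relative amount of order $1/n$, and an error of order $W_n/n$ would alter the exponent. We therefore keep the one term of that order exactly. The other terms are absorbed by the dissipation, up to a summable relative error.

**Lemma 4.1.** *Assume (4.1) and (4.2). Let $\gamma_0\ge0$ be such that $U_n:=S_n-\gamma_0\|x_n\|^2\ge0$ for all large $n$. Put $\kappa_0=\gamma_0/(\theta r)$ and $\nu_0=\min\{\kappa_0,1\}$. Then*
$$\|x_N\|+\|z_N\|=O(N^{-\nu_0}),\qquad\|y_N\|=O(N^{1-\nu_0}),\qquad\sum_{n=1}^N\big(n|U_n|+D_n\big)=O(N^{2-2\nu_0}).$$
*If $\kappa_0>1$, then also $\sum_nnS_n<\infty$ and $W_n$ converges.*

*Proof.* All inequalities below are for large $n$, where $\sigma_n$ and $\beta_n$ are increasing. Put $\bar D_n=D_n+D_{n+1}$. By (3.5) and (4.3),

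$$n\|d_n\|+n\|x_{n+1}-x_n\|+\|\eta_n\|+\|\eta_{n+1}\|+\sqrt n\,\|\xi_n\|+\|\delta_n\|\le C\bar D_n^{1/2}.\tag{4.5}$$

Let $\mathcal N_n$ stand for any quantity of the form $C(\bar D_n/n+\|x_n\|\bar D_n^{1/2})$.

Multiply (3.4) by $\sigma_{n+1}$. The dissipation term becomes at least $\varepsilon\bar D_n$. By (4.1), (4.5) and $\|\xi_{n+1}\|\le L\|x_{n+1}-x_n\|$, the right side becomes at most
$$C\Big(n\|x_{n+1}-x_n\|^2+n\|d_n\|\,\|x_{n+1}\|+\frac1n\|\eta_n\|\,\|\eta_{n+1}\|\Big)\le\mathcal N_n .$$

The change of steps in the energy contributes

$$\begin{aligned}
\sigma_{n+1}V_n(\tau_{n+1},\sigma_{n+1})-W_n
&=(\beta_{n+1}-\beta_n)\Big(\frac\theta2\|x_n\|^2+\frac{1-\lambda}4\|d_n\|^2\Big)\\
&\quad+(\sigma_{n+1}-\sigma_n)\Big(B_n-c\langle\delta_n,x_n\rangle+\frac c{2L}\|\xi_n\|^2\Big)\\
&\le(\theta rsn+C\log n)\|x_n\|^2+CU_n+\mathcal N_n .
\end{aligned}$$

Next, $U_{n+1}\ge0$ and $\|x_{n+1}\|^2\ge\|x_n\|^2-2\|x_n\|\|x_{n+1}-x_n\|$. Hence
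$$\frac{\sigma_{n+1}}2(S_n+S_{n+1})\ge\frac{\sigma_{n+1}}2U_n+(\kappa_0\theta rsn-C\log n)\|x_n\|^2-\mathcal N_n .$$

Combining these estimates gives

$$W_{n+1}-W_n+\frac s4nU_n+\varepsilon\bar D_n\le\big((1-\kappa_0)\theta rsn+C\log n\big)\|x_n\|^2+\mathcal N_n.\tag{4.6}$$

The only term of $V_n$ that can be negative is $-c\langle\delta_n,x_n\rangle$. Thus $\frac\theta2\beta_n\|x_n\|^2\le W_n+c\sigma_n\|\delta_n\|\|x_n\|$. Multiplying by $2/n$, we get

$$\theta rsn\|x_n\|^2\le\frac2nW_n+C\log n\,\|x_n\|^2+\mathcal N_n.\tag{4.7}$$

In (4.6), write $1-\kappa_0=(1-\nu_0)-(\kappa_0-\nu_0)$ and apply (4.7) to the first part. The resulting term $\mathcal N_n$ is at most $\frac\varepsilon2\bar D_n+C\|x_n\|^2$ for large $n$. With (4.4), we arrive at

$$W_{n+1}+\frac s4nU_n+\frac\varepsilon2D_n+(\kappa_0-\nu_0)\theta rsn\|x_n\|^2\le\Big(1+\frac{2-2\nu_0}n+\frac{C\log n}{n^2}\Big)W_n.\tag{4.8}$$

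Taking products gives $W_N=O(N^{2-2\nu_0})$. The bounds on $x_N$, $z_N=x_N+d_N$ and $y_N$ now follow from (4.4), and summing (4.8) gives the bound on the sum.

If $\kappa_0>1$, then $W_n$ is bounded and its positive increments are summable, so it converges. Summing (4.8) also gives $\sum n\|x_n\|^2<\infty$, and hence $\sum nS_n<\infty$. □

We can now prove the main result.

**Theorem 4.2.** *Let Assumptions 1.1 and 4.1 hold and let $1<\psi<3$. Run (2.1) with steps satisfying (4.1) and (4.2). Put*
$$\kappa=\frac{(\psi-1)\gamma}{\psi r},\qquad\nu=\min\{\kappa,1\}.$$

(i) *For every $\kappa>0$,*
$$\tilde R_N+\hat R_N=O(N^{-2\nu}),\qquad\tilde F_N+\hat F_N=O(N^{-1-\nu}),\qquad\|x_N-\bar x\|+\|z_N-\bar x\|=O(N^{-\nu}).$$
*In particular, both measures are $O(1/N^2)$ when $\kappa\ge1$.*

(ii) *If $\kappa>1$, then $y_N$ converges to a dual solution, $\|x_N-\bar x\|=o(1/N)$, and $\hat R_N+\hat F_N=o(1/N^2)$.*

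(iii) *If (1.2) holds, then $\hat F_N=O(1/N^2)$ for every $\kappa>0$.*

*Proof.* We first show that the iterates eventually stay in $\mathcal B$. Lemma 4.1 with $\gamma_0=0$ shows that $x_n$ is bounded. Let $\varrho$ be the radius of $\mathcal B$. Strong convexity on $\mathcal B$ and convexity along rays give
$$(g+h)(x)\ge\frac\gamma2\|x\|\min\{\|x\|,\varrho\}\quad\text{for all }x.$$
So the primal solution is unique, and $S_n\ge\gamma_1\|x_n\|^2$ for some $\gamma_1>0$. Lemma 4.1 with $\gamma_0=\gamma_1$ gives $x_n\to0$.

Hence there is $n_1$ such that $x_n\in\mathcal B$ for $n>n_1$. For such $n$, strong convexity gives $\langle a_n+u_n,x_n\rangle\ge(g+h)(x_n)+\frac\gamma2\|x_n\|^2$. Therefore

$$U_n:=S_n-\gamma\|x_n\|^2\ge P(x_n,w_n)-\frac\gamma2\|x_n\|^2\ge0.\tag{4.9}$$

Lemma 4.1 now applies with $\gamma_0=\gamma$, $\kappa_0=\kappa$ and $\nu_0=\nu$.

(i) The distance bounds are part of the lemma. The feasibility bounds follow from (2.2) and $\|y_n\|=O(n^{1-\nu})$.

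In either average, the $n$-th iterate has weight at most $Cn/N^2$. Let $(x',w')$ be the average obtained by deleting the first $n_1$ iterates and renormalizing. The deleted iterates have total weight $O(N^{-2})$. Since $P$ is convex and nonnegative, its value at the full average is at most $P(x',w')+O(N^{-2})$.

The function $P(x,w)-\frac\gamma2\|x\|^2$ is convex on $\mathcal B\times\mathbb R^p$. Jensen's inequality for this function and (4.9) give

$$P(x',w')\le\frac C{N^2}\sum_{n=n_1+1}^NnU_n+\frac\gamma2\Big(\frac C{N^2}\sum_{n=n_1+1}^Nn\|x_n\|\Big)^2=O(N^{-2\nu}).$$

Now use (1.4) and $2\nu\le1+\nu$. Separating the quadratic part before averaging is what avoids a logarithmic loss at $\kappa=1$.

(ii) Here $y_n$ and $n\|x_n\|$ are bounded, $D_n\to0$, and $\sum nS_n<\infty$. By (3.2),
$$a_n+v_n=d_n/\tau_n+\delta_n\to0,\qquad Kx_n-w_n\to0.$$
So every cluster point of $y_n$ is a dual solution. Moreover,
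$$\Big|W_n-\frac\theta2\beta_n\|x_n\|^2-\frac12\|y_n\|^2\Big|\le C\big(n\|x_n\|D_n^{1/2}+D_n+nS_n\big)\to0 .$$

The saddle point used for centering was arbitrary. Hence, in the original coordinates,
$$\theta\beta_n\|x_n-\bar x\|^2+\|y_n-\bar y\|^2$$
converges for every dual solution $\bar y$. If $y'$ and $y''$ are cluster points, then $\|y_n-y'\|^2-\|y_n-y''\|^2$ converges. Its limit equals both $\|y'-y''\|^2$ and $-\|y'-y''\|^2$, so $y_n$ converges.

It follows that $n^2\|x_n-\bar x\|^2$ converges. The limit is zero because $\sum n\|x_n-\bar x\|^2<\infty$. Lemma 2.1(i) gives the last assertion.

(iii) Let $M$ be the linear span of $K\operatorname{dom}g-\operatorname{dom}f$, a set that centering does not change. By (1.2) and [11, Theorem 6.6 and Corollary 6.6.2], this set contains a neighborhood of $0$ in $M$.

Fix $e$ in that neighborhood, and choose $(x,w)$ with $P(x,w)<\infty$ and $Kx-w=e$. The Fenchel–Young inequality and (3.3) give

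$$P(x,w)+S_n\ge\langle a_n+u_n,x\rangle+\langle y_n,w\rangle=\langle a_n+v_n,x\rangle-\langle y_n,e\rangle.\tag{4.10}$$

We sum this over $n\le m$. Lemma 4.1 gives $\sum_{n\le m}nS_n=O(m^2)$, so summation by parts gives $\sum_{n\le m}S_n=O(m)$. Since $d_n=\theta(z_n-z_{n+1})$, we also have
$$\sum_{n=1}^m(a_n+v_n)=\theta\sum_{n=1}^m\frac{z_n-z_{n+1}}{\tau_n}+v_m-v_0=O(m).$$
Here we summed by parts, using (4.1), the boundedness of $z_n$, and $\|v_m\|=O(m)$.

Thus (4.10) yields $-\langle\sum_{n\le m}y_n,e\rangle\le Cm$. Apply this with $e=\pm e_j$, where the $e_j$ form a basis of $M$ consisting of sufficiently short vectors. It follows that the projection of $\sum_{n\le m}y_n$ onto $M$ is $O(m)$.

The component of $y_n$ orthogonal to $M$ is constant, because $y_n-y_{n-1}=\sigma_n(Kx_n-w_n)\in M$. So $\|\sum_{n\le m}y_n\|=O(m)$, and Lemma 2.1(ii) applies. □

We now specialize to Algorithm 4.1 of [16], with $K\ne0$. Let $t_0=1$ and $t_{n+1}=(1+\sqrt{1+4t_n^2})/2$. In our indexing, that algorithm is (2.1) with the standard average and

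$$\sigma_n=\rho t_{n-1}\quad(n\ge1),\qquad\frac\psi{\tau_n}=\frac{L(\psi+1)}2+\frac{\sigma_{n-1}\|K\|^2}{1-\mu}\quad(n\ge2),\tag{4.11}$$

where $\tau_1=\tau_2$, $\rho>0$ and $\mu\in(0,1)$.

**Corollary 4.3.** *Let Assumptions 1.1 and 4.1 hold, let $1<\psi<3$ and $K\ne0$, and use the steps (4.11). Put*
$$\rho_*=\frac{2(\psi-1)(1-\mu)\gamma}{\|K\|^2}.$$
*Then Theorem 4.2 applies for every $\rho>0$, with $\kappa=\rho_*/\rho$. The bound $\tilde R_N+\tilde F_N=O(1/N^2)$ holds for all such problems with the given $\gamma$, $L$ and $\|K\|$, and all starting points, if and only if $\rho\le\rho_*$.*

*Proof.* Since $t_{n+1}-t_n=\frac12+O(1/n)$, condition (4.1) holds with $s=\rho/2$ and $r=\rho\|K\|^2/(2\psi(1-\mu))$. Then $s\|K\|^2/r=\psi(1-\mu)<4\psi/(1+\psi)$ and $\kappa=\rho_*/\rho$. Necessity follows from Proposition 5.1 below. □

For comparison, [16, Theorem 4.6] assumes $\rho\le\gamma(1-\mu)/(2\|K\|^2\pi(n_0))$ for a certain index $n_0$, where
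$$\pi(n_0)=\frac{(t_{n_0+1}-t_{n_0-1})t_{n_0}}{\psi t_{n_0-1}-t_{n_0}}\ge\frac1{\psi-1}.$$
That theorem therefore covers at most $\rho\le\rho_*/4$. Since it also requires $\psi\le\phi$, its dual steps have slope $s<0.155\,\gamma/\|K\|^2$.

Theorem 4.2 with $\kappa=1$ allows every slope

$$s<\frac{4(\psi-1)}{\psi+1}\cdot\frac\gamma{\|K\|^2},\tag{4.12}$$

and this bound tends to $2\gamma/\|K\|^2$ as $\psi\to3$. The corresponding slope in the ergodic analysis of the accelerated Chambolle–Pock method [3] is $\gamma/(2\|K\|^2)$. The slope matters because, by (2.2), $\tilde F_N=(2+o(1))\|y_N-y_0\|/(sN^2)$.

## 5 Sharpness of the conditions

In all three examples $f=\iota_{\{0\}}$ on $\mathbb R$, the norm $\|K\|=k>0$ is arbitrary, and both Assumption 1.1 and (1.2) hold. The first example shows that no choice of averaging weights improves the residual exponent in Theorem 4.2 when $\kappa\le1$.

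**Proposition 5.1.** *Let $\psi>1$, $\gamma>0$ and $L\ge0$. Let the steps satisfy (4.1), and put $\kappa=(\psi-1)\gamma/(\psi r)$. There are a problem with $\gamma$-strongly convex $g$, a starting point and a constant $c_0>0$ such that, for every $N$, every convex combination $(x,w)$ of $(x_1,w_1),\dots,(x_N,w_N)$ satisfies*
$$\Phi(x,w)-\Phi^*\ge c_0N^{-2\kappa}.$$

*Proof.* On $\mathbb R^2$ take $g(x)=\frac\gamma2\|x\|^2$, $h(x)=\frac L2(x^{(2)})^2$ and $Kx=kx^{(2)}$. Start from $x_0=(1,0)$ and $y_0=0$. The second coordinates, $w_n$ and $y_n$ all remain zero. The first coordinates satisfy $z_1=1$ and
$$x_n=\frac{z_n}{1+\gamma\tau_n},\qquad z_{n+1}=\frac{1+\gamma\tau_n/\psi}{1+\gamma\tau_n}\,z_n\ge e^{-(1-1/\psi)\gamma\tau_n}z_n .$$

By (4.3), $\sum_{n\le N}\tau_n=r^{-1}\log N+O(1)$. Hence $x_n\ge N^{-\kappa}/C$ for all $n\le N$, and the same bound holds for every convex combination. Since $\Phi^*=0$, the claim follows. □

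Thus $O(1/N^2)$ fails for $\kappa<1$, and $o(1/N^2)$ fails for $\kappa=1$. The other two examples concern the constant $4\psi/(1+\psi)$.

**Proposition 5.2.** *Let $\psi>1$ and use constant steps. On $\mathbb R$ take $g=0$, $h(x)=\frac L2x^2$ and $K=k$, and start from $x_0=0$, $y_0=1$. If (3.8) fails, then $\tilde F_N$ is unbounded. If (3.8) holds with equality, then $y_n$ does not converge.*

*Proof.* Let $X(\zeta)=\sum_{n\ge0}x_n\zeta^n$ and $Y(\zeta)=\sum_{n\ge0}y_n\zeta^n$, and put
$$H(\zeta)=\frac{\psi(1-\zeta)}{\psi-\zeta}+\tau L\zeta .$$
The recursion (2.1) gives $HX=-\tau k\zeta Y$ and $(1-\zeta)Y=1+\sigma kX$. Hence
$$Y(\zeta)=\frac{H(\zeta)}{(1-\zeta)H(\zeta)+\tau\sigma k^2\zeta}.$$

The denominator equals $1$ at $\zeta=0$, and it equals $4\psi/(1+\psi)-\tau(\sigma k^2+2L)$ at $\zeta=-1$. It has no zero in common with $H$.

If (3.8) fails, then $Y$ has a pole in $(-1,0)$. So $\limsup|y_n|^{1/n}>1$, and $\tilde F_N$ is unbounded by (2.2).

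In the case of equality, $Y$ has a pole at $-1$. Convergence of $y_n$ would imply $(1+\zeta)Y(\zeta)\to0$ as $\zeta\downarrow-1$, which is impossible at a pole. □

**Proposition 5.3.** *Let $\psi>1$ and $\gamma>0$. Suppose that the steps satisfy (4.1) with $\chi:=sk^2/r>4\psi/(1+\psi)$. Then $\tilde F_N$ is unbounded for some problem with $\gamma$-strongly convex $g$ and some starting point.*

*Proof.* On $\mathbb R$ take $h=0$, $K=k$ and $g(x)=\frac{\gamma'}2x^2$ with $\gamma'\ge\gamma$. The map $(z_n/\tau_n,y_{n-1})\mapsto(z_{n+1}/\tau_{n+1},y_n)$ is linear. Its matrix $A_n$ satisfies
$$\det A_n=\frac{\tau_n}{\tau_{n+1}}\cdot\frac{\psi+\gamma'\tau_n-\tau_n\sigma_nk^2}{\psi(1+\gamma'\tau_n)},\qquad
A_n\to A=\begin{pmatrix}1&-(1-1/\psi)k\\ sk/r&1-\chi\end{pmatrix}.$$
Choose $\gamma'$ outside a countable set, so that every $A_n$ is invertible.

The characteristic polynomial of $A$ is $\zeta^2+(\chi-2)\zeta+1-\chi/\psi$. It is negative at $-1$ and positive at $1$. So $A$ has one eigenvalue below $-1$ and one in $(-1,1)$.

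Let $(\alpha_1,\alpha_2)$ be coordinates in a corresponding eigenbasis. For all large $n$, the matrix $A_n$ preserves the cone $|\alpha_2|\le|\alpha_1|$, and on that cone it multiplies $|\alpha_1|$ by at least a fixed factor greater than $1$. By invertibility, some starting point leads to a nonzero point of the cone at such an index. Its orbit grows exponentially.

If $\tilde F_N$ were bounded, then $y_n$ would grow at most polynomially by (2.2). So would $x_n=(y_n-y_{n-1})/(k\sigma_n)$ and $z_n/\tau_n$, a contradiction. □

Propositions 5.1 and 5.3 also show that the constant in (4.12) is best possible among steps of the form (4.1). If $s$ exceeds the right side of (4.12), then every choice of $r$ gives either $\kappa<1$ or $s\|K\|^2/r>4\psi/(1+\psi)$.

## 6 Conclusions

For $1<\psi<3$ and steps of the form (4.1), two numbers govern the accelerated E-GRPDA on locally strongly convex problems with a saddle point. The limit of $\tau_n\sigma_n\|K\|^2$ decides stability, with threshold $4\psi/(1+\psi)$. Below that threshold, $\kappa$ decides the rate. The function value residual of the tapered average is $o(1/N^2)$ for $\kappa>1$ and has exact worst-case order $N^{-2\kappa}$ for $\kappa\le1$. For constant steps and $K\neq0$, (3.8) is the exact condition for the $O(1/N)$ guarantee.

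The little-$o$ statements concern each fixed problem, so they are consistent with the uniform lower bounds of [10]. We have not tracked the constants in Theorem 4.2, and they may be large if many early steps violate (3.8). The range $\psi\ge3$ and the case of equality in (4.2) are not covered by our rate theorems.
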